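# A Short Proof of the Quantitative Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized kernel methods select an estimator by minimizing a risk plus a squared Hilbert norm, possibly leaving an offset unpenalized. De Vito, Rosasco, Caponnetto, Piana and Verri characterized the minimizers for a general probability measure, a convex loss that need not be differentiable, and an arbitrary offset space. We give a short proof of their theorem at full strength, using neither subdifferential calculus nor convex conjugates. First, we extend the zero functional by the Hahn-Banach theorem and obtain a single inequality in three free variables. Second, we move one variable at a time and read off the three conditions of the theorem. Finally, by a separate argument of a few lines, we recover the companion result that an offset amounts to penalization by a seminorm.

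**Keywords:** representer theorem, reproducing kernel Hilbert spaces, convex loss, offset space, Hahn-Banach theorem

## 1. Introduction

A kernel method learns from examples $(\mathbf{x}_i,y_i)_{i=1}^{\ell}$ by balancing the fit to the data against the norm of a reproducing kernel Hilbert space (RKHS) $\mathcal H$. For a loss $V$ and a parameter $\lambda>0$, it minimizes

$$\frac1\ell\sum_{i=1}^{\ell}V(y_i,f(\mathbf{x}_i))+\lambda\|f\|_{\mathcal H}^2 .$$

To study the method as the sample grows, one replaces the average by an integral against a probability measure $\rho$. Allowing also an unpenalized term from a second RKHS $\mathcal B$ leads to the Tikhonov functional

$$T(f,g)=\int_{X\times Y}V(y,f(\mathbf{x})+g(\mathbf{x}))\,d\rho(\mathbf{x},y)+\lambda\|f\|_{\mathcal H}^2,\qquad (f,g)\in\mathcal H\times\mathcal B. \tag{1}$$

The main result of De Vito et al. (2004, Theorem 2) describes the minimizers of $T$ through a coefficient function $\alpha$. This function is almost everywhere a subgradient of the loss, it represents the penalized part of the solution as a kernel integral, and it annihilates $\mathcal B$. The difficulty is to produce $\alpha$. Where the loss has a corner there is an interval of subgradients to choose from, and the choices must be measurable, suitably integrable and compatible with infinitely many linear equations.

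Our contribution is a proof that obtains all these properties from one step. We let the argument of the loss vary independently of $f$ and $g$. Minimality then says that a certain convex function is nonnegative on a linear subspace, so that it dominates the zero functional there. A Hahn-Banach extension of that zero functional supplies $\alpha$.

Section 2 compares this argument with earlier ones, and Section 3 lists the hypotheses. The theorem is stated and proved in Section 4. Section 5, which is independent of that proof, treats the second principal result of De Vito et al. (2004), on the role of $\mathcal B$. The appendix states the two textbook theorems on which Section 4 relies.

## 2. Placing the Proof in Context

Representer theorems go back to Kimeldorf and Wahba (1970). For a finite sample, an orthogonal projection shows that the solution is a combination of kernel functions (Schölkopf et al., 2001), but it does not identify the coefficients. Quantitative versions for classification were given by Zhang (2001) for differentiable losses and by Steinwart (2003) for convex losses.

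De Vito et al. (2004) added regression, noncompact spaces and offsets. They compute the subgradient of $T$ on $\mathcal H\times\mathcal B$ from four results of infinite dimensional convex analysis, which they take from Ekeland and Turnbull (1983):

- the continuity of convex integral functionals on $L^p$ (Proposition III.5.1);
- the sum rule for subgradients (Proposition III.2.13);
- the chain rule for subgradients (Proposition III.2.12), after which an adjoint operator has to be computed;
- the interchange of subgradient and integral (Proposition III.5.3), which has to be carried over from an interval to a general space.

The textbook version of Steinwart and Christmann (2008, Theorem 5.8), which has no offset, follows the same scheme. Combettes et al. (2018, Theorem 3.19 and Remark 3.20) recover the theorem from a more general one in Banach spaces of features. Salzo and Suykens (2020, Theorem 3.1) treat general regularizers, with losses of the form $L(y-w)$ and constant offsets. They invoke the Fenchel-Rockafellar duality theorem and compute the dual problem.

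The proof below uses neither the four results listed above nor a dual problem. It needs the algebraic Hahn-Banach theorem, once, and the identification of the dual of $L^p$. Both already underlie the proofs by subdifferential calculus and by duality, so no new tool takes the place of those removed. In particular, we never prove that the risk is continuous or semicontinuous, and the only subgradients that occur are those of functions of one real variable.

The individual devices are classical. Obtaining a multiplier by relaxing a constraint is the perturbation method of Rockafellar (1974). An auxiliary variable in $L^p$, tied to the estimator by a linear constraint, appears in Salzo and Suykens (2020), whose formulation is the closest to ours. Deriving results of convex analysis directly from Hahn-Banach is the theme of Jokl (1981) and Simons (2007), and it is also how the sum and chain rules are usually proved. Testing with indicator functions and rational increments is the usual way to localize an integral inequality. The simplification comes from applying these devices to the whole learning problem at once, which makes the intermediate theorems unnecessary.

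## 3. Setting and Assumptions

We keep the hypotheses of De Vito et al. (2004), except that no topology is needed on the data.

### 3.1 Inputs and Outputs

Let $X$ and $Y$ be measurable spaces and let $\rho$ be a probability measure on $Z=X\times Y$. This covers the original setting, where $X$ is locally compact and second countable, $Y\subset\mathbb R$ is closed and $\rho$ is a Borel measure. Fix $p\in[1,+\infty[$ and let $q\in\,]1,+\infty]$ satisfy $1/p+1/q=1$. We write $L^p=L^p(Z,\rho)$ and regard functions on $X$ as functions on $Z$.

### 3.2 Loss and Risk

**Definition 1** *A measurable function $V:Y\times\mathbb R\to[0,+\infty[$ is a $p$-loss function if every $V(y,\cdot)$ is convex and*

$$V(y,w)\le a(y)+b|w|^p\qquad\text{for all }y\in Y,\ w\in\mathbb R,$$

*where $b\ge0$ is a constant and $a:Y\to[0,+\infty[$ satisfies $A:=\int_Z a(y)\,d\rho<+\infty$.*

For such a loss, the risk $I[u]=\int_Z V(y,u(\mathbf{x},y))\,d\rho$ is a convex function of $u\in L^p$, and

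$$0\le I[u]\le A+b\|u\|_p^p. \tag{2}$$

The subgradient $(\partial V)(y,w)$ is the set of real numbers $c$ such that

$$V(y,w+t)-V(y,w)\ge ct\qquad\text{for all }t\in\mathbb R. \tag{3}$$

### 3.3 Hypothesis Spaces

Let $\mathcal H$ be a real RKHS on $X$ with kernel $K$, and put $K_{\mathbf{x}}=K(\mathbf{x},\cdot)$. Thus $f(\mathbf{x})=\langle f,K_{\mathbf{x}}\rangle_{\mathcal H}$, and the functions $K_{\mathbf{x}}$ span a dense subspace. The kernel is *$p$-bounded* if it is measurable and

$$C^p:=\int_Z K(\mathbf{x},\mathbf{x})^{p/2}\,d\rho<+\infty.$$

In that case each $f\in\mathcal H$ is measurable, being the pointwise limit of a sequence of linear combinations of the $K_{\mathbf{x}}$. Moreover, $|f(\mathbf{x})|\le\|f\|_{\mathcal H}K(\mathbf{x},\mathbf{x})^{1/2}$ gives

$$\|f\|_p\le C\|f\|_{\mathcal H}. \tag{4}$$

The same remarks apply to the offset space $\mathcal B$, whose kernel is denoted by $K^{\mathcal B}$. Both spaces may be infinite dimensional, and nothing is assumed about their intersection.

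## 4. Form of the Regularized Solution

We give the statement with a few comments, and then the proof.

### 4.1 Main Theorem

**Theorem 2 (De Vito et al., 2004, Theorem 2)** *Let $V$ be a $p$-loss function, let $K$ and $K^{\mathcal B}$ be $p$-bounded, and let $\lambda>0$. A pair $(f^\lambda,g^\lambda)\in\mathcal H\times\mathcal B$ minimizes $T$ if and only if some $\alpha\in L^q$ satisfies*

$$\alpha(\mathbf{x},y)\in(\partial V)\big(y,f^\lambda(\mathbf{x})+g^\lambda(\mathbf{x})\big)\qquad\text{for }\rho\text{-almost all }(\mathbf{x},y), \tag{5}$$

$$f^\lambda(\mathbf{x}')=-\frac1{2\lambda}\int_Z K(\mathbf{x}',\mathbf{x})\,\alpha(\mathbf{x},y)\,d\rho(\mathbf{x},y)\qquad\text{for all }\mathbf{x}'\in X, \tag{6}$$

$$0=\int_Z K^{\mathcal B}(\mathbf{x}',\mathbf{x})\,\alpha(\mathbf{x},y)\,d\rho(\mathbf{x},y)\qquad\text{for all }\mathbf{x}'\in X. \tag{7}$$

Three special cases deserve mention. First, $\mathcal B=\{0\}$ makes Eq. (7) void and gives the theorem without offset. Second, the endpoint $p=1$, which covers the hinge loss and gives a bounded $\alpha$, needs no separate treatment. Third, if $\rho$ is the empirical measure and $\alpha_i=\alpha(\mathbf{x}_i,y_i)$, then Eq. (6) is the expansion $f^\lambda=-\frac1{2\lambda\ell}\sum_i\alpha_iK_{\mathbf{x}_i}$, and for constant offsets Eq. (7) reads $\sum_i\alpha_i=0$.

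### 4.2 Proof of the Main Theorem

The argument centers on inequality (9), whose three variables correspond to the three conditions (5)–(7).

**Proof** Put $s^\lambda=f^\lambda+g^\lambda$. On the vector space $L^p\times\mathcal H\times\mathcal B$ consider the real valued convex function

$$\Delta(u,f,g)=I[s^\lambda+u]-I[s^\lambda]+2\lambda\langle f^\lambda,f\rangle_{\mathcal H}+\lambda\|f\|_{\mathcal H}^2 .$$

Since $\Delta(f+g,f,g)=T(f^\lambda+f,g^\lambda+g)-T(f^\lambda,g^\lambda)$, the pair $(f^\lambda,g^\lambda)$ is a minimizer exactly when

$$\Delta\ge0\quad\text{on the subspace}\quad M=\{(f+g,f,g)\mid f\in\mathcal H,\ g\in\mathcal B\}. \tag{8}$$

*Necessity.* Assume (8). By the Hahn-Banach theorem (Proposition 4), the zero functional on $M$ extends to a linear functional $\Lambda\le\Delta$ on the whole space. For $\|u\|_p\le1$, Eq. (2) gives

$$\pm\Lambda(u,0,0)\le I[s^\lambda\pm u]\le A+b(\|s^\lambda\|_p+1)^p .$$

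Hence there is $\alpha\in L^q$ with $\Lambda(u,0,0)=\int_Z\alpha u\,d\rho$ for all $u\in L^p$ (Proposition 5). As $\Lambda$ vanishes on $M$, we have $\Lambda(u,f,g)=\Lambda(u-f-g,0,0)$. Therefore

$$\int_Z\alpha\,(u-f-g)\,d\rho\le\Delta(u,f,g)\qquad\text{for all }(u,f,g)\in L^p\times\mathcal H\times\mathcal B. \tag{9}$$

We now take one variable at a time, setting the other two equal to zero.

1. Take $u=t\mathbf 1_U$, with $t\in\mathbb R$ and $U\subset Z$ measurable. Then
$$\int_U\big[V(y,s^\lambda(\mathbf{x})+t)-V(y,s^\lambda(\mathbf{x}))-t\alpha(\mathbf{x},y)\big]\,d\rho\ge0 .$$
Since $U$ is arbitrary, for each $t$ the bracket is nonnegative almost everywhere. Outside a single null set it is thus nonnegative for all rational $t$, and then for all real $t$, because a convex function on $\mathbb R$ is continuous. This is Eq. (5).

2. Take $f=tK_{\mathbf{x}'}$. Then
$$0\le t\Big(2\lambda f^\lambda(\mathbf{x}')+\int_Z\alpha K_{\mathbf{x}'}\,d\rho\Big)+\lambda t^2K(\mathbf{x}',\mathbf{x}')\qquad\text{for all }t\in\mathbb R,$$
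so the coefficient of $t$ is zero. This is Eq. (6).

3. Take $g=\pm K^{\mathcal B}_{\mathbf{x}'}$. Then $\mp\int_Z\alpha K^{\mathcal B}_{\mathbf{x}'}\,d\rho\le0$. This is Eq. (7).

*Sufficiency.* Let $\alpha\in L^q$ satisfy (5)–(7). Eqs. (6) and (7) state that

$$\int_Z\alpha f\,d\rho=-2\lambda\langle f^\lambda,f\rangle_{\mathcal H},\qquad\int_Z\alpha g\,d\rho=0$$

when $f=K_{\mathbf{x}'}$ and $g=K^{\mathcal B}_{\mathbf{x}'}$. By Hölder's inequality and Eq. (4), each side is a continuous linear functional of $f$ or of $g$, so the identities hold for all $f\in\mathcal H$ and $g\in\mathcal B$. By Eq. (5), we may apply (3) almost everywhere with $w=s^\lambda(\mathbf{x})$, $c=\alpha(\mathbf{x},y)$ and $t=f(\mathbf{x})+g(\mathbf{x})$. Integration yields

$$I[s^\lambda+f+g]-I[s^\lambda]\ge\int_Z\alpha\,(f+g)\,d\rho=-2\lambda\langle f^\lambda,f\rangle_{\mathcal H}.$$

Thus $\Delta(f+g,f,g)\ge\lambda\|f\|_{\mathcal H}^2\ge0$, which is (8). ■

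## 5. The Offset Space as a Seminorm

De Vito et al. (2004, Theorem 6) also show that minimizing $T$ can be recast as a problem on a single function space. This result has a short proof too, based on computing a quotient norm.

### 5.1 Statement

The sum $\mathcal S=\mathcal H+\mathcal B$ is a RKHS (Aronszajn, 1950) under the norm

$$\|s\|_{\mathcal S}^2=\inf\{\|f\|_{\mathcal H}^2+\|g\|_{\mathcal B}^2\mid f\in\mathcal H,\ g\in\mathcal B,\ f+g=s\}. \tag{10}$$

Let $Q$ be the orthogonal projection of $\mathcal S$ onto the orthogonal complement of $\mathcal B$, and set $T_{\mathcal S}(s)=I[s]+\lambda\|Qs\|_{\mathcal S}^2$. The subspace $\mathcal B$ need not be closed in $\mathcal S$.

**Theorem 3 (De Vito et al., 2004, Theorem 6)**

1. *If $(f^\lambda,g^\lambda)$ minimizes $T$, then $s^\lambda=f^\lambda+g^\lambda$ minimizes $T_{\mathcal S}$, and $f^\lambda=Qs^\lambda$.*
2. *If $s^\lambda$ minimizes $T_{\mathcal S}$, then $f^\lambda=Qs^\lambda$ lies in $\mathcal H$ and $I[s^\lambda]+\lambda\|f^\lambda\|_{\mathcal H}^2=\inf T$. Consequently $(f^\lambda,s^\lambda-f^\lambda)$ minimizes $T$ whenever $s^\lambda-f^\lambda\in\mathcal B$.*

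As in the original, convexity of the loss plays no part in this result.

### 5.2 Proof

For $s\in\mathcal S$, consider the nonempty affine set $F_s=\{f\in\mathcal H\mid s-f\in\mathcal B\}$. Since $\|Qs\|_{\mathcal S}$ is the distance from $s$ to $\mathcal B$, Eq. (10) gives

$$\|Qs\|_{\mathcal S}^2=\inf_{g'\in\mathcal B}\ \inf_{f+g=s-g'}\big(\|f\|_{\mathcal H}^2+\|g\|_{\mathcal B}^2\big)=\inf_{f\in F_s}\|f\|_{\mathcal H}^2, \tag{11}$$

because $g$ can be absorbed into $g'$. Hence $T_{\mathcal S}(s)=\inf_{f+g=s}T(f,g)$, and so $\inf T_{\mathcal S}=\inf T$.

Let $f_s$ be the unique element of least norm in the closure of $F_s$ in $\mathcal H$. The identity $Qf=Qs$ holds on $F_s$, and it passes to the closure because $\|f\|_{\mathcal S}\le\|f\|_{\mathcal H}$. Together with Eq. (11), this gives

$$\|f_s\|_{\mathcal S}\le\|f_s\|_{\mathcal H}=\|Qs\|_{\mathcal S}=\|Qf_s\|_{\mathcal S}.$$

An orthogonal projection fixes any vector that it does not shorten, so $f_s=Qf_s=Qs$. Thus $Qs\in\mathcal H$ and $\|Qs\|_{\mathcal H}=\|Qs\|_{\mathcal S}$, which proves item 2.

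For item 1, we have $T_{\mathcal S}(s^\lambda)\le T(f^\lambda,g^\lambda)=\inf T_{\mathcal S}$. Therefore $s^\lambda$ is a minimizer and equality holds. By Eq. (11), $f^\lambda$ then has least norm in $F_{s^\lambda}$, whence $f^\lambda=f_{s^\lambda}=Qs^\lambda$. ■

## 6. Conclusion

The coefficient function of the quantitative representer theorem comes from a Hahn-Banach extension of the zero functional. This view gives each hypothesis a clear role. Convexity of the loss permits the extension, the growth bound places it in $L^q$, and $p$-boundedness of the kernels allows it to be paired with $\mathcal H$ and $\mathcal B$. Corners of the loss require no extra work, and the offset costs one line.

## Appendix A. Two Facts from Functional Analysis

The first fact is the Hahn-Banach theorem in the form given by Reed and Simon (1980, Theorem III.5). Many books assume a sublinear majorant, so we recall the standard proof, which uses only convexity.

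**Proposition 4** *Let $E$ be a real vector space, $\Delta:E\to\mathbb R$ a convex function and $M\subset E$ a subspace. Every linear functional $\Lambda$ on $M$ with $\Lambda\le\Delta$ on $M$ has a linear extension to $E$ with $\Lambda\le\Delta$ on $E$.*

**Proof** By Zorn's lemma it suffices to extend $\Lambda$ to $M+\mathbb Re$ for one vector $e\notin M$. For $v,w\in M$ and $r,t>0$,

$$t\Lambda(v)+r\Lambda(w)\le(r+t)\,\Delta\Big(\frac{tv+rw}{r+t}\Big)\le t\Delta(v-re)+r\Delta(w+te),$$

and therefore

$$\frac{\Lambda(v)-\Delta(v-re)}{r}\le\frac{\Delta(w+te)-\Lambda(w)}{t}.$$

Define $\Lambda(e)$ to be any number between the supremum of the left side and the infimum of the right side. Then $\Lambda\le\Delta$ at all points $v-re$ and $w+te$. ■

The second fact is the Riesz representation of the dual of $L^p$ (Rudin, 1987, Theorem 6.16).

**Proposition 5** *Let $\rho$ be a finite measure, $1\le p<+\infty$ and $1/p+1/q=1$. Every bounded linear functional on $L^p(\rho)$ has the form $u\mapsto\int\alpha u\,d\rho$ for some $\alpha\in L^q(\rho)$.*
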